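\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{open}[theorem]{Open Problem}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Bayesian Learning on Unknown Social Networks:\\ An Exact Rule for Isotropic, Scored Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Gaussian model of Bayesian learning on a social network, the agents compute their estimates from the entire graph. Mossel, Olsman and Tamuz asked for a variant that needs no knowledge of the network and is still rational, tractable and efficient. We give one. Myopic agents announce estimates of $m$ issues at once. The joint law of the state and the signals is invariant under orthogonal transformations of $\R^m$, and each agent knows her \emph{score}, the inner product of her own signal with the state. Then one rule of linear algebra, which refers neither to the network nor to the signal distribution, gives the exact posterior mean at all times and on all networks, including directed and changing ones. On a fixed strongly connected network with $N$ agents and diameter $D$, it reaches the pooled posterior mean within $2ND$ rounds.

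Without scores, suppose that the signals are Gaussian, that there are $m\ge N+2$ independent issues, and that each agent knows only the covariance of her own signal with the state. The loss of the same rule then exceeds that of a fully informed best response by at most $(N+1)/(m-N-1)$ times the explained variance. Over unknown signal covariances its final excess loss is minimax as $m/N\to\infty$, including the constant. When only the network is unknown, Bayesian agents still need order $N$ issues in the worst case. Finally, arbitrarily small random perturbations of the announcements make the agents' estimates converge within $N-1$ rounds on strongly connected networks.
\end{abstract}

\section{Introduction}

We study Bayesian agents who estimate a state of the world by repeatedly announcing their estimates to their neighbors, in a social network that they do not know.

The literature offers two kinds of agents. Those of DeGroot~\cite{degroot} follow a fixed averaging rule. They need no knowledge of the network, but they count some information many times, and in general they miss the best estimate. Bayesian agents correct for repetition, but their calculations are intractable in general~\cite{hjmr}. Gaussian signals are the main exception. For these, DeMarzo, Vayanos and Zwiebel~\cite{dvz} showed that Bayesian agents aggregate all the information. Mossel, Olsman and Tamuz~\cite{mot} showed that the calculations reduce to linear algebra, and end within $2ND$ rounds.

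These calculations start from the graph. Each agent simulates all the others, to find out how much her neighbors' information overlaps. DeMarzo et al.\ considered this unrealistic, and it is a standard reason for preferring rules of thumb. The first research direction proposed in~\cite{mot} is to find a variant of the model that needs no knowledge of the network, and keeps rationality, tractability and efficient learning. It is observed there that an agent needs only the covariances of her neighbors' estimators, and that she might obtain them in some other way.

We construct such a variant. The agents discuss several issues at once, so that the state $\theta$ and the announcements are vectors. Two facts drive the construction. First, if $r$ is the orthogonal projection of $\theta$ onto any subspace, then $\ip{\theta}{r}=\|r\|^2$. Such an announcement is therefore an exact linear measurement of $\theta$, even to a listener who has no idea how it was produced. Second, under a symmetry assumption, the posterior mean given these announcements is again a projection of $\theta$. This holds although the announcements are nonlinear functions of signals that the listener never sees. The two facts sustain each other by induction, and beliefs about the network drop out of the calculation.

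The network is also irrelevant when messages contain the original signals, tagged by source~\cite{abo}, or a sufficient statistic that is unaffected by repetition, such as a maximum. Our agents announce only their posterior means, and they face the same problem of repetition as those of~\cite{mot}. Li and Tan~\cite{litan} study agents who treat their local network as the whole network, and who learn correctly on a restricted class of graphs. Rahimian and Jadbabaie~\cite{rj} simplify Bayesian updating by removing recall. We know of no earlier model in which agents who announce only posterior means must correct for repetition, and can do so exactly and efficiently on every unknown network.

Several ingredients have precedents. The closest is the work of Satop\"a\"a, Jensen, Pemantle and Ungar~\cite{sjpu}. They use the identity $\operatorname{Cov}(\theta,X)=\operatorname{Var}(X)$, valid for any posterior mean $X$, to let a central aggregator estimate its weights from forecasts of many events, without seeing the outcomes. Regression on unseen targets from aggregate scores was used in the Netflix Prize~\cite{netflix}, and the same geometric step accelerates projection algorithms~\cite{gk}. For an invariant prior and measurements chosen by the observer herself, the optimality of projection is classical~\cite{tww}. Kearns, Roth and Ryu~\cite{krr} and Bateni et al.~\cite{bateni} study networks of least squares learners who pass on vectors of predictions. Their networks are acyclic, and each of their agents sees the true labels, which ours do not.

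\subsection{Model}

There is a set $V$ of $N\ge2$ agents. A \emph{network} is a sequence $G_0,G_1,\ldots$ of directed graphs on $V$, and $v$ \emph{hears} $w$ at time $t$ if $(w,v)$ is an edge of $G_t$. The network is \emph{static} if all the $G_t$ are equal.

The state is a random vector $\theta\in\R^m$ with $\E\|\theta\|^2<\infty$. Its coordinates are the \emph{issues}. Agent $v$ receives a private signal $S_v\in\R^m\setminus\{0\}$. We write $S$ for the $m\times N$ matrix whose columns are the signals, $W$ for their span, and $P_U$ for the orthogonal projection onto a subspace $U$.

\begin{definition}
The signals are \emph{isotropic} if $(Q\theta,QS)$ has the same law as $(\theta,S)$ for every orthogonal $m\times m$ matrix $Q$. They are \emph{scored} if each agent $v$ also observes the number $Y_v=\ip{S_v}{\theta}$.
\end{definition}

We assume no independence or symmetry between agents. Here are two examples.
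\begin{enumerate}
\item \emph{Gaussian signals.} Let $S_v=\theta+\sigma_vZ_v$, where $\theta$ and the $Z_v$ are independent standard Gaussian vectors. This is the model of~\cite{mot}, with a proper prior, repeated on $m$ issues. The score tells an agent how well her signal matches the truth in total over the issues. In Section~\ref{sec:gauss} we do without it.
\item \emph{Linear regression.} Let $S_v$ be a standard Gaussian feature vector, independent of a standard Gaussian $\theta$. Then $(S_v,Y_v)$ is a noiseless data point, and the agents exchange fitted models.
\end{enumerate}
The main case of interest is $m>N$, since otherwise the pooled signals and scores typically determine $\theta$.

At each time $t=0,1,\ldots$ each agent announces a vector $a\in\R^m$ and suffers the loss $\|a-\theta\|^2/m$. Losses are not observed. The \emph{history} $H_v(t)$ consists of $v$'s private information and the announcements that she heard before time $t$. As in~\cite{mot} the agents are myopic, so the rational announcement is the posterior mean of $\theta$. We also adopt the model of computation of~\cite{mot}, in which arithmetic on real numbers is exact.

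Unless stated otherwise, expectations are taken with the network fixed. Thus $\E[\theta\mid H_v(t)]$ is the estimate of an agent who knows the network and the signal distribution.

\section{Results}

All the positive results concern one rule, which we call the projection rule.

\textbf{Exact Rationality.} For isotropic, scored signals, the rule gives each agent's posterior mean at every time and on every network. Knowing the network would not change any agent's announcement (Theorem~\ref{thm:main}).

\textbf{Efficient Computation and Learning.} Each announcement heard costs $O(mN)$ operations. For isotropic, scored signals the agents reach the pooled posterior mean within $2ND$ rounds on a static strongly connected network, and within $N^2$ rounds if each $G_t$ is strongly connected (Theorem~\ref{thm:conv}).

\textbf{Gaussian Signals without Scores.} With $m\ge N+2$ independent issues, suppose that each agent replaces her score by its expectation. Her regret is then at most $(N+1)/(m-N-1)$ times the explained variance (Theorem~\ref{thm:regret}). As $m/N\to\infty$, even a central observer who does not know the signal covariance cannot improve on this (Theorem~\ref{thm:minimax}). If $m$ is large compared with $N$, the agents can afterwards reuse their weights on single issues (Theorem~\ref{thm:fresh}).

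\textbf{Few Issues.} For independent Gaussian noise, no scores and $m\le N/21$, Bayesian agents can lose a constant fraction of the prior variance by not knowing the network (Theorem~\ref{thm:few}). For $m=1$ their calculation is NP-hard (Theorem~\ref{thm:np}).

\textbf{Linear Time.} If the scores are nonzero and the announcements are slightly perturbed at random, the estimates converge within $\lceil (N-1)/\kappa\rceil$ rounds on $\kappa$-connected networks (Theorem~\ref{thm:tremble}).

\subsection{The agents' calculation}

Let $U_v(t)$ be the span of $S_v$ and the announcements that $v$ heard before time $t$.

\begin{definition}
Under the \emph{projection rule}, agent $v$ announces at time $t$ the vector $X_v(t)\in U_v(t)$ that satisfies
\begin{equation}\label{eq:rule}
\ip{X_v(t)}{S_v}=Y_v,\qquad \ip{X_v(t)}{r}=\|r\|^2\quad\text{for every announcement $r$ heard before time $t$.}
\end{equation}
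\end{definition}

The rule uses neither the number of agents, nor the identity of the speakers, nor the time at which they spoke. The next lemma is deterministic, and holds whatever numbers the agents use as $Y_v$.

\begin{lemma}\label{lem:proj}
Let $z\in\R^m$ satisfy $\ip{S_v}{z}=Y_v$ for all $v$. Then on every network \eqref{eq:rule} has a unique solution in $U_v(t)$, namely $X_v(t)=P_{U_v(t)}z$. Moreover $U_v(t)\subseteq W$.
\end{lemma}
\begin{proof}
Assume the claim for all times before $t$. Every announcement $r$ heard by $v$ lies in $W$ and is an orthogonal projection of $z$, so $\ip{z}{r}=\|r\|^2$. Hence \eqref{eq:rule} says exactly that $z-X_v(t)$ is orthogonal to a spanning set of $U_v(t)$. The only vector of $U_v(t)$ with this property is $P_{U_v(t)}z$.
\end{proof}

For scored signals we may take $z=\theta$.

To carry out the rule, an agent stores her estimate $X$ and an orthogonal basis of her space $U$. She starts with the basis $\{S_v\}$ and with $X=Y_vS_v/\|S_v\|^2$. On hearing $r$ she does the following.
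\begin{enumerate}
\item She computes $b=r-P_Ur$, and ignores $r$ if $b=0$.
\item Otherwise she adds $b$ to the basis, and replaces $X$ by $X+\ip{r}{r-X}\,b/\|b\|^2$.
\end{enumerate}
This is correct because $\ip{z}{b}=\|r\|^2-\ip{X}{r}$. It takes $O(m\dim U)$ operations, and $\dim U\le\min(m,N)$.

\subsection{Rationality}

\begin{lemma}\label{lem:sym}
Let $H$ be a finite tuple of random vectors in $\R^m$ and random scalars, and let $U$ be the span of its vectors. Let orthogonal matrices act on $H$ by transforming the vectors and fixing the scalars. If $(Q\theta,QH)$ has the law of $(\theta,H)$ for every orthogonal $Q$, then almost surely
\[
\E[\theta\mid H]=\E[P_U\theta\mid H].
\]
\end{lemma}
\begin{proof}
Write $\E[\theta\mid H]=g(H)$ with $g$ Borel. For fixed $Q$, the equality in law gives $\E[Q\theta\mid QH]=g(QH)$. Since $QH$ and $H$ carry the same information, $g(QH)=Qg(H)$ almost surely. By Fubini's theorem, almost every value $h$ of $H$ satisfies
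\begin{equation}\label{eq:equiv}
g(Qh)=Qg(h)\quad\text{for Haar-almost every }Q.
\end{equation}
Fix such an $h$, let $U$ be the span of its vectors, and let $R=2P_U-I$. Then $R$ is orthogonal and $Rh=h$. Haar measure is invariant under $Q\mapsto QR$, so there is a $Q$ for which the identity in \eqref{eq:equiv} holds at both $Q$ and $QR$. For this $Q$,
\[
Qg(h)=g(Qh)=g(QRh)=QRg(h).
\]
So $Rg(h)=g(h)$, that is, $g(h)\in U$. Since $U$ is determined by $H$, we get $g(H)=P_Ug(H)=\E[P_U\theta\mid H]$.
\end{proof}

\begin{theorem}\label{thm:main}
Let the signals be isotropic and scored, and let all agents follow the projection rule. Then on every network, for every $v$ and $t$, almost surely
\[
X_v(t)=\E[\theta\mid H_v(t)].
\]
The same holds if the network is unknown and is drawn from any prior, independently of $(\theta,S)$. The pooled posterior mean is $\E[\theta\mid S,(Y_v)_{v\in V}]=P_W\theta$.
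\end{theorem}
\begin{proof}
Fix the network. Replacing $(\theta,S)$ by $(Q\theta,QS)$ leaves the scores unchanged. By Lemma~\ref{lem:proj} and induction on $t$, it replaces each $U_w(t)$ by $QU_w(t)$ and each $X_w(t)$ by $QX_w(t)$. So by isotropy Lemma~\ref{lem:sym} applies to $H=H_v(t)$, whose vectors span $U_v(t)$. By Lemma~\ref{lem:proj}, $P_{U_v(t)}\theta=X_v(t)$, and by \eqref{eq:rule} this is a function of $H_v(t)$. Therefore
\[
\E[\theta\mid H_v(t)]=\E[X_v(t)\mid H_v(t)]=X_v(t).
\]
If the network is random, we have just computed the posterior mean given both the history and the network. It is a function of the history alone, so it is also the posterior mean given the history.

For the last claim, apply Lemma~\ref{lem:sym} to the tuple of all signals and scores, which determines $P_W\theta$.
\end{proof}

The posterior mean is the unique minimizer of the expected loss. By induction on $t$, myopic Bayesian agents with a common prior over networks therefore \emph{must} follow the projection rule, almost surely. Their histories may tell them a good deal about the network, but this never affects an announcement.

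\subsection{Learning efficiency}

The dimension counting arguments of~\cite{dvz,mot} carry over to the present setting.

\begin{theorem}\label{thm:conv}
Let $z$ be as in Lemma~\ref{lem:proj}, and let $n=\dim W\le\min(m,N)$. Then $X_v(t)=P_Wz$ for all $v$ in each of the following cases.
\begin{enumerate}
\item The network is static and strongly connected with diameter $D$, and $t\ge2nD$.
\item Every $G_s$ is strongly connected, and $t\ge N(n-1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that at some time all agents announce the same $x$. Then $x\in W$, and $z-x$ is orthogonal to every $S_v$. So $x=P_Wz$. The spaces $U_v$ increase and stay within $W$, so the announcements never change again. It is thus enough to find one time of agreement.

(1) If $u=w$ or $u$ hears $w$, then $X_w(t)\in U_u(t+1)$. Hence
\begin{equation}\label{eq:mono}
\|z-X_u(t+1)\|\le\|z-X_w(t)\|,\quad\text{with equality only if }X_u(t+1)=X_w(t).
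\end{equation}
Fix $v$. The space $U_v$ grows at most $n-1$ times, so for some $0\le j<n$ it is constant on the interval $[2jD,2(j+1)D]$. Let $x$ be $v$'s announcement during this interval. For any $u$ there is a walk, with pauses allowed, that leaves $v$ at time $2jD$, is at $u$ at time $(2j+1)D$, and is back at $v$ at time $2(j+1)D$. Along it the distance from $z$ does not increase, and it is the same at both ends. By \eqref{eq:mono}, $X_u((2j+1)D)=x$.

(2) Suppose the agents disagree at time $t$, and let $x$ be an announcement closest to $z$. Some agent $u$ with $X_u(t)\ne x$ hears an agent who announces $x$. Since $X_u(t)$ is the unique point of $U_u(t)$ closest to $z$, we have $x\notin U_u(t)$. So $\sum_u\dim U_u$ increases. This sum starts at $N$ and is at most $Nn$.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:conv} together give a model with the properties requested in~\cite{mot}.

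\section{Gaussian Signals without Scores}\label{sec:gauss}

We now remove the scores. Assume that the issues are i.i.d., and that on each issue the state and the $N$ signals are jointly Gaussian with mean zero. Let $\Sigma$ be the covariance matrix of the signals on one issue, assumed invertible, and let $c_v$ be the covariance of $v$'s signal with the state. The pooled posterior mean and the \emph{explained variance} are
\[
\mu=\E[\theta\mid S]=S\Sigma^{-1}c,\qquad q=c^T\Sigma^{-1}c.
\]
The number $q$ is at most the prior variance of one issue.

Agent $v$ knows only $c_v$. She follows the projection rule with $Y_v=mc_v$, the expectation of her score. Her \emph{regret} at time $t$ is
\[
\frac1m\E\bigl\|X_v(t)-\E[\theta\mid H_v(t)]\bigr\|^2.
\]
This is the most by which she could reduce her expected loss at time $t$, using any function of her history, if she were told the network and $\Sigma$.

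The rule can invert badly conditioned matrices, and its outputs are fed back into it round after round. One might expect sampling errors to grow with time. They do not, because the agents are exactly Bayesian about a nearby target.

\begin{theorem}\label{thm:regret}
Let $m\ge N+2$. Almost surely the rule is well defined. On every network, every agent's regret at every time is at most
\begin{equation}\label{eq:regret}
q\,\frac{N+1}{m-N-1}.
\end{equation}
From the times given in Theorem~\ref{thm:conv} onwards, all agents agree, and their expected loss exceeds that of $\mu$ by exactly \eqref{eq:regret}.
\end{theorem}
\begin{proof}
The matrix $C=S^TS$ is Wishart, and $\E[C^{-1}]=\Sigma^{-1}/(m-N-1)$~\cite{muirhead}. Put
\[
\hat\theta=mSC^{-1}c.
\]
Then $\ip{S_v}{\hat\theta}=mc_v$ for all $v$, so Lemma~\ref{lem:proj} applies with $z=\hat\theta$. Also
\[
\E\|\hat\theta\|^2=\frac{m^2q}{m-N-1},\qquad \ip{\hat\theta}{\mu}=mq,\qquad \E\|\mu\|^2=mq,
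\]
and hence $\E\|\hat\theta-\mu\|^2/m$ equals \eqref{eq:regret}.

For orthogonal $Q$, the matrix $QS$ has the law of $S$, and replacing $S$ by $QS$ replaces $\hat\theta$ by $Q\hat\theta$. So the signals are isotropic for the state $\hat\theta$, and their scores for this state are the constants $mc_v$. Theorem~\ref{thm:main} gives $X_v(t)=\E[\hat\theta\mid H_v(t)]$. The history is a function of $S$, so $\E[\theta\mid H_v(t)]=\E[\mu\mid H_v(t)]$. Thus
\[
X_v(t)-\E[\theta\mid H_v(t)]=\E[\hat\theta-\mu\mid H_v(t)],
\]
and Jensen's inequality bounds the regret.

After convergence all agents announce $P_W\hat\theta=\hat\theta$. Since $\hat\theta$ is a function of $S$, we have $\E\|\theta-\hat\theta\|^2=\E\|\theta-\mu\|^2+\E\|\mu-\hat\theta\|^2$.
\end{proof}

With infinitely many issues the loss disappears. Replace inner products by limits of averages over the issues. By the law of large numbers these are almost surely the covariances, and \eqref{eq:rule} becomes the system of normal equations solved by an agent who knows the network. The rule then reproduces, issue by issue, the Bayesian process on the known network.

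\subsection{Returning to a single issue}

After discussing $m$ issues together, each agent has written each of her announcements as a linear combination of her signal and the announcements she heard. Suppose that the agents keep these coefficients. They then apply them, on the same network, to a single new independent issue with the same distribution.

\begin{theorem}\label{thm:fresh}
Let $u>0$, and suppose that $a=(\sqrt N+u)/\sqrt m\le1/5$. With probability at least $1-2e^{-u^2/2}$ over the first $m$ issues, the regret on the new issue, given the first $m$, is at most $12qa^2$ for all networks, agents and times.
\end{theorem}
\begin{proof}
With the stated probability, all singular values of $S\Sigma^{-1/2}/\sqrt m$ lie in $[1-a,1+a]$~\cite{ds}. Fix such an $S$. Write $\hat\Sigma=S^TS/m$ and $|b|^2=b^T\Sigma b$. Then for all $b,b'\in\R^N$,
\[
b^T\hat\Sigma b\ge0.64\,|b|^2,\qquad \bigl|b^T(\Sigma-\hat\Sigma)b'\bigr|\le2.2\,a\,|b|\,|b'|.
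\]
Write $X_v(t)=S\beta$, and let $L=\{b: Sb\in U_v(t)\}$. Let $s\in\R^N$ be the vector of new signals. By induction on time, agent $v$ announces $\beta^Ts$, and her observations are equivalent to $(b^Ts)_{b\in L}$.

Her posterior mean is therefore $\beta_*^Ts$, where $\beta_*\in L$ satisfies $b^T\Sigma\beta_*=b^Tc$ for all $b\in L$. In particular $|\beta_*|^2\le q$. Lemma~\ref{lem:proj} with $z=\hat\theta$ gives $b^T\hat\Sigma\beta=b^Tc$ for all $b\in L$. For $d=\beta-\beta_*\in L$ we obtain
\[
0.64\,|d|^2\le d^T\hat\Sigma d=d^T(\Sigma-\hat\Sigma)\beta_*\le2.2\,a\,|d|\sqrt q.
\]
The regret is $|d|^2\le12qa^2$.
\end{proof}

\subsection{Optimality}

The loss \eqref{eq:regret} is, asymptotically, already forced on a central observer who sees every signal and knows $c$ but not $\Sigma$. We let $\Sigma$ range over all positive definite matrices, without fixing the variance of the state. Each of them arises in a Gaussian model, in which $\theta$ is $\mu$ plus independent noise.

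\begin{theorem}\label{thm:minimax}
Fix $c\ne0$. Every estimator $f(S)$, possibly randomized, satisfies
\[
\sup_\Sigma\frac{\E\|f(S)-\mu\|^2}{mq}\ge\frac{N+1}{m+N+2}.
\]
\end{theorem}
\begin{proof}
By an orthogonal change of coordinates in $\R^N$ and a scaling, we may take $c=e_1$. We use the standard conjugate prior. Let $\Gamma_0$ and $\Gamma_1$ be independent standard Gaussian matrices of sizes $N\times N$ and $m\times N$. Put
\[
\Sigma^{-1}=\Gamma_0^T\Gamma_0,\qquad S=\Gamma_1(\Gamma_0^{-1})^T,\qquad p=m+N.
\]
Given $\Sigma$, the rows of $S$ are i.i.d.\ Gaussian with covariance $\Sigma$. Also $\E q=N$, and so $\E\|\mu\|^2=mN$.

The prior density of $\Omega=\Sigma^{-1}$ is proportional to $(\det\Omega)^{-1/2}e^{-\tr\Omega/2}$, and the likelihood to $(\det\Omega)^{m/2}e^{-\tr(\Omega C)/2}$, where $C=S^TS$. So the posterior is Wishart with $p$ degrees of freedom and mean $pB$, where $B=(I+C)^{-1}$. Therefore
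\[
\|\E[\mu\mid S]\|^2=p^2(BCB)_{11}=p^2(B-B^2)_{11}.
\]
Now $B=\Gamma_0^T(\Gamma_0\Gamma_0^T+\Gamma_1^T\Gamma_1)^{-1}\Gamma_0$. This is the upper left $N\times N$ block of the projection $P$ onto the row space of the $N\times p$ matrix $[\,\Gamma_0\ \ \Gamma_1^T\,]$, which is a uniformly random $N$-dimensional subspace of $\R^p$. From $P^2=P$ we get
\[
(B-B^2)_{11}=\sum_{j>N}P_{1j}^2,\qquad \sum_{j>1}P_{1j}^2=P_{11}(1-P_{11}).
\]
The entry $P_{11}$ has the $\mathrm{Beta}(N/2,m/2)$ law, so $\E[P_{11}(1-P_{11})]=Nm/(p(p+2))$. By symmetry each of the $p-1$ terms of the second sum has the same expectation. The Bayes risk is thus
\[
mN-p^2\cdot\frac{m}{p-1}\cdot\frac{Nm}{p(p+2)}
=mN\,\frac{p(N+1)-2}{(p+2)(p-1)}\ge mN\,\frac{N+1}{p+2}.
\]
If the supremum in the statement is $\rho$, then averaging over the prior shows that the Bayes risk is at most $\rho mN$.
\end{proof}

For $m\ge2N+2$, the bounds in Theorems~\ref{thm:regret} and~\ref{thm:minimax} differ by a factor of $1+O(N/m)$.

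\section{Few Issues}

Theorem~\ref{thm:minimax} exploits ignorance of the correlations. We now show that ignorance of the network alone is costly when there are few issues and no scores. Let $S_u=\theta+\sigma Z_u$, where $\theta$ and the $Z_u$ are independent standard Gaussian vectors and $\sigma$ is known. Then
\[
\mu=\frac{1}{N+\sigma^2}\sum_uS_u,\qquad q=\frac{N}{N+\sigma^2}.
\]
Whatever she believes about the network, a Bayesian agent $u$ announces $S_u/(1+\sigma^2)$ at time $0$. At time $1$ she announces the sum of her own and her neighbors' signals, divided by $\sigma^2+1+\deg u$. Beliefs about the network first matter at time $2$.

For $k,\ell\ge1$ and $s\in\{+1,-1\}^k$, define a static undirected network $G^s$ on $N=4k+\ell+2$ agents.
\begin{itemize}
\item Agent $v$ is joined to a hub $h$, and to agents $w_j^+$ and $w_j^-$ for $1\le j\le k$.
\item Each $w_j^\pm$ is joined to one further agent $u_j^\pm$.
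\item The hub is joined to $\ell$ leaves, and to $u_j^{s_j}$ for each $j$.
\end{itemize}
These graphs are connected and isomorphic, and $v$ has the same neighbors in all of them. At time $2$ her history is equivalent to the signals of all agents except the leaves, together with
\begin{equation}\label{eq:T}
T=\sum_{j=1}^kS_{u_j^{s_j}}+\sum_{\text{leaves }i}S_i.
\end{equation}
If she knew $s$, she could compute $\mu$.

\begin{theorem}\label{thm:few}
Let $N\ge21m$, $k=\lfloor N/21\rfloor$ and $\ell=N-4k-2$. Suppose that the agents announce their posterior means at times $0$ and $1$. Whatever function of her history $v$ announces at time $2$, her regret on some $G^s$ is at least $q(1-q)/168$.
\end{theorem}
\begin{proof}
Note that $m\le k$, $\ell\ge15k$ and $k\ge N/42$. Draw $s$ uniformly. We may reveal to $v$ the state $\theta$, as this can only help her estimate $\mu$. Condition on $\theta$ and on the signals of the agents other than the leaves.

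Let $\Delta$ be the $m\times k$ matrix with columns $(S_{u_j^+}-S_{u_j^-})/2$, and let $L=\sigma\sum_{\text{leaves }i}Z_i$. Then $T$ is equivalent to $T'=\Delta s+L$, where $L\sim\mathcal N(0,\ell\sigma^2I)$ is independent of $s$. Also $\mu$ is a known vector plus $L/(N+\sigma^2)$. Given $T'$, estimating $L$ is the same as estimating $\Delta s$. So the average regret is at least $\E[M]/(m(N+\sigma^2)^2)$, where
\[
M=\E_{s,L}\bigl\|\Delta s-\E[\Delta s\mid T']\bigr\|^2=\|\Delta\|_F^2-\E_{s,L}\bigl\|\E[\Delta s\mid T']\bigr\|^2.
\]
Here $\|\cdot\|_F$ is the Frobenius norm. Below, $\|\Delta\|$ is the operator norm.

Let $\nu$ be any law for $s$, let $K(\nu)$ be its relative entropy with respect to the uniform law, and let $b=\E_\nu[\Delta s]$. The variational formula for relative entropy gives, for every $a\in\R^m$,
\[
\ip{a}{b}\le K(\nu)+\log\E\, e^{\ip{a}{\Delta s}}\le K(\nu)+\tfrac12\|\Delta\|^2\|a\|^2.
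\]
Taking $a=b/\|\Delta\|^2$ yields $\|b\|^2\le2\|\Delta\|^2K(\nu)$. Apply this to the posterior of $s$ given $T'$. The average of $K(\nu)$ is then the mutual information of $s$ and $T'$. This is at most the average relative entropy of $\mathcal N(\Delta s,\ell\sigma^2I)$ with respect to $\mathcal N(0,\ell\sigma^2I)$, which is $\|\Delta\|_F^2/(2\ell\sigma^2)$. Hence
\[
M\ge\|\Delta\|_F^2\Bigl(1-\frac{\|\Delta\|^2}{\ell\sigma^2}\Bigr).
\]
Now $\Delta=\sigma\Gamma/\sqrt2$ with $\Gamma$ standard Gaussian. The operator norm of $\Gamma$ has mean at most $\sqrt m+\sqrt k$ and variance at most $1$~\cite{ds}, so $\E\|\Gamma\|^2\le5k$. Since $\|\Gamma\|_F$ is independent of $\Gamma/\|\Gamma\|_F$,
\[
\E\bigl[\|\Gamma\|_F^2\|\Gamma\|^2\bigr]=(mk+2)\,\E\|\Gamma\|^2\le15mk^2.
\]
Thus $\E[M]\ge\frac{\sigma^2}{2}\bigl(mk-\frac{15mk^2}{2\ell}\bigr)\ge\sigma^2mk/4$. The average regret is at least
\[
\frac{\sigma^2k}{4(N+\sigma^2)^2}\ge\frac{q(1-q)}{168}.\qedhere
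\]
\end{proof}

The loss of $\mu$ is $1-q$. So for $\sigma=1$, ignorance of the network multiplies the loss by a constant factor greater than one. For $\sigma^2=N$ it adds at least $1/672$ of the prior variance. By Theorem~\ref{thm:regret}, $O(N/\varepsilon)$ issues bring the regret below $\varepsilon$ for every $\sigma$.

The same networks show that one cannot keep tractability by merely adding a prior over graphs to the scalar model. This is a worst case statement, and the reduction uses very large signals.

\begin{theorem}\label{thm:np}
Let $m=\sigma=\ell=1$, and let the network be $G^s$ with $s$ uniform. Given $k$ and a history of $v$ at time $2$ with rational entries, it is NP-hard to decide whether her posterior mean is positive.
\end{theorem}
\begin{proof}
We reduce from \textsc{Partition}: given positive integers $a_1,\ldots,a_k$, decide whether $A(s)=\sum_js_ja_j$ vanishes for some $s$. Let $F=1+\sum_ja_j$, and let $\lambda$ be the least positive integer with $e^{\lambda^2/8}>2^{k+2}F$. Set $S_{u_j^\pm}=\pm\lambda a_j$, set the other signals known to $v$ to zero, and let $T=\lambda/4$ in \eqref{eq:T}.

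The known signals sum to zero. Given them, the leaf's signal is centered Gaussian with variance $\tau=1+1/N\le2$. The posterior mean of $\theta$ is that of the leaf's signal divided by $N+1$. It therefore has the sign of
\[
\sum_s\bigl(\tfrac14-A(s)\bigr)\exp\Bigl(-\frac{\lambda^2(\frac14-A(s))^2}{2\tau}\Bigr).
\]
If some $A(s)$ is zero, its term is $\frac14e^{-\lambda^2/(32\tau)}$. The terms with $A(s)\neq0$ have total absolute value at most $2^kFe^{-9\lambda^2/(32\tau)}$. By the choice of $\lambda$, the sum is positive.

Otherwise, pair each $s$ for which $A=A(s)\ge1$ with $-s$. The pair contributes a negative amount, since $e^{\lambda^2A/(2\tau)}>5/3\ge(A+\frac14)/(A-\frac14)$. So the sum is negative.
\end{proof}

\section{Convergence in Linear Time}

It is conjectured in~\cite{mot} that $O(N)$ rounds suffice, and simulations on $d$-regular graphs there show convergence in $N/d$ rounds. We prove such bounds for a perturbed version of our rule. They do not decide the conjecture for the unperturbed process.

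Fix $\varepsilon>0$. In the \emph{perturbed rule}, agent $v$ computes her estimate $X_v(t)$ from \eqref{eq:rule} as before. She then draws an independent standard Gaussian vector $\xi$ in $U_v(t)$, sets $y_v(t)=X_v(t)+\varepsilon\xi$, and announces the projection of $X_v(t)$ onto the line through $y_v(t)$. Her listeners need not know $\varepsilon$.

Call a directed graph \emph{$\kappa$-connected} if the members of every nonempty set $K\subsetneq V$ together hear at least $\min(\kappa,N-|K|)$ agents outside $K$. This holds for $\kappa$-vertex-connected graphs, and $\kappa=1$ is strong connectivity.

\begin{theorem}\label{thm:tremble}
Let the signals be isotropic and scored, with all scores almost surely nonzero. Under the perturbed rule, $X_v(t)$ is almost surely $v$'s posterior mean, and her announcement has regret at most $\varepsilon^2$. If every $G_t$ is $\kappa$-connected, then almost surely $X_v(t)=P_W\theta$ for all $v$ and all $t\ge\lceil(N-1)/\kappa\rceil$.
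\end{theorem}

The perturbation turns the process into a random linear network code. The dimension count below is of a kind familiar in that subject~\cite{ho,haeupler}.

\begin{proof}
Suppose that $X_v(t)=P_{U_v(t)}\theta$. Since $y_v(t)\in U_v(t)$, the announcement is also the projection of $\theta$ onto the line through $y_v(t)$. So the induction in Lemma~\ref{lem:proj} goes through. The perturbations have rotation invariant laws, and an agent's own past perturbations lie in her space. The proof of Theorem~\ref{thm:main} therefore applies as well. The announcement is within $\varepsilon\|\xi\|$ of $X_v(t)$, and $\E\|\xi\|^2\le m$, which bounds the regret.

Since $Y_v\ne0$, we have $X_v(t)\neq0$. So almost surely the announcement is a nonzero multiple of $y_v(t)$. Given the signals and the past, the vectors $y_w(t)$ are independent, and each has a density on its space $U_w(t)$.

We use Rado's theorem on independent transversals, in its defect form~\cite{rado,perfect}. For subspaces $E_0,E_1,\ldots,E_r$, the largest dimension of $E_0+\spn(y_1,\ldots,y_r)$, over choices of $y_i\in E_i$, is
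\[
\min_{J\subseteq\{1,\ldots,r\}}\Bigl[\dim\Bigl(E_0+\sum_{i\in J}E_i\Bigr)+r-|J|\Bigr].
\]
The maximum is attained outside the zero set of a nonzero polynomial. It is thus attained almost surely by independent vectors with densities.

For nonempty $K\subseteq V$, let $e_t(K)$ be the codimension of $\sum_{v\in K}U_v(t)$ in $W$. We claim that almost surely
\[
e_t(K)\le\max(0,\,N-|K|-\kappa t).
\]
This is clear for $t=0$, and for $K=V$. Otherwise, choose a set $I$ of $r=\min(\kappa,N-|K|)$ agents outside $K$ who are heard in $K$ at time $t$. By Rado's theorem and the induction hypothesis,
\[
e_{t+1}(K)\le\max_{J\subseteq I}\bigl[e_t(K\cup J)-r+|J|\bigr]\le\max(0,\,N-|K|-\kappa t-r).
\]
If $r=\kappa$ this is the claim for $t+1$, and if $r=N-|K|$ it is zero. Taking $K=\{v\}$ gives $U_v(t)=W$ as soon as $\kappa t\ge N-1$.
\end{proof}

The count of rounds uses only Lemma~\ref{lem:proj}. It therefore also holds in the setting of Theorem~\ref{thm:regret}, with $\hat\theta$ in place of $\theta$, when all $c_v$ are nonzero.

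\section{Future research directions}

Exact rationality relies on isotropy and on scores, and Theorem~\ref{thm:few} shows that the scores cannot simply be dropped. It would be interesting to characterize the information structures for which Bayesian announcements do not depend on the network.

Our agents are myopic, and they communicate exact real numbers. Noise in an announcement $r$ breaks the identity $\ip{\theta}{r}=\|r\|^2$, and our bounds do not cover it. Nor do they cover forward-looking agents, who might choose their announcements so as to draw more informative replies.

Finally, one gap remains in the number of issues. Suppose that the noise is known to be independent with variance one, as in~\cite{mot}, and that there are no scores. The pooled loss is then $1/(N+1)$. Theorem~\ref{thm:regret} makes the regret small compared with this when $m\gg N^2$, while Theorem~\ref{thm:few} rules out only $m\le N/21$.

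\begin{open}
In this setting, how many issues do Bayesian agents with a prior over networks need, in the worst case, for their regret to be $o(1/N)$ at all times?
\end{open}

\begin{open}
For scored Gaussian signals, does the unperturbed projection rule converge almost surely in $O(N)$ rounds on every static strongly connected network?
\end{open}

\begin{thebibliography}{99}
\bibitem{abo} D. Acemoglu, K. Bimpikis and A. Ozdaglar. Dynamics of information exchange in endogenous social networks. \emph{Theoretical Economics} 9, 2014.
\bibitem{bateni} M. Bateni, Z. Hadizadeh, M. Hajiaghayi, M. JafariRaviz and S. Taherijam. Finite-sample and communication-efficient networked information aggregation. arXiv:2611.11032, 2026.
\bibitem{ds} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~I, 2001.
\bibitem{degroot} M. H. DeGroot. Reaching a consensus. \emph{Journal of the American Statistical Association} 69, 1974.
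\bibitem{dvz} P. DeMarzo, D. Vayanos and J. Zwiebel. Persuasion bias, social influence, and unidimensional opinions. \emph{Quarterly Journal of Economics} 118, 2003.
\bibitem{gk} W. B. Gearhart and M. Koshy. Acceleration schemes for the method of alternating projections. \emph{Journal of Computational and Applied Mathematics} 26, 1989.
\bibitem{haeupler} B. Haeupler. Analyzing network coding gossip made easy. In \emph{Proceedings of STOC}, 2011.
\bibitem{hjmr} J. Haz{\l}a, A. Jadbabaie, E. Mossel and M. A. Rahimian. Bayesian decision making in groups is hard. \emph{Operations Research} 69, 2021.
\bibitem{ho} T. Ho, M. M\'edard, R. Koetter, D. Karger, M. Effros, J. Shi and B. Leong. A random linear network coding approach to multicast. \emph{IEEE Transactions on Information Theory} 52, 2006.
\bibitem{krr} M. Kearns, A. Roth and E. Ryu. Networked information aggregation via machine learning. In \emph{Proceedings of SODA}, 2026. arXiv:2507.09683.
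\bibitem{litan} W. Li and X. Tan. Locally Bayesian learning in networks. \emph{Theoretical Economics} 15, 2020.
\bibitem{mot} E. Mossel, N. Olsman and O. Tamuz. Efficient Bayesian learning in social networks with Gaussian estimators. arXiv:1002.0747.
\bibitem{muirhead} R. J. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\bibitem{perfect} H. Perfect. A generalization of Rado's theorem on independent transversals. \emph{Proceedings of the Cambridge Philosophical Society} 66, 1969.
\bibitem{rado} R. Rado. A theorem on independence relations. \emph{Quarterly Journal of Mathematics} 13, 1942.
\bibitem{rj} M. A. Rahimian and A. Jadbabaie. Bayesian learning without recall. arXiv:1601.06103, 2016.
\bibitem{sjpu} V. A. Satop\"a\"a, S. T. Jensen, R. Pemantle and L. H. Ungar. Partial information framework: model-based aggregation of estimates from diverse information sources. arXiv:1505.06472, 2015.
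\bibitem{netflix} A. T\"oscher, M. Jahrer and R. M. Bell. The BigChaos solution to the Netflix Grand Prize. Technical report, 2009.
\bibitem{tww} J. F. Traub, G. W. Wasilkowski and H. Wo\'zniakowski. \emph{Information-Based Complexity}. Academic Press, 1988.
\end{thebibliography}
\end{document}
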